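\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\PLS}{\mathtt{PLS}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\carpro}{\mathbin{\square}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\DeclareMathOperator{\lev}{lev}

\title{On Finding Pure Nash Equilibria of Discrete Preference Games on Grids of Fixed Dimension:\\ One Invariant Direction Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

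\begin{abstract}
Ishizuka and Kamiyama gave a polynomial-time algorithm that finds a pure Nash equilibrium of a discrete preference game on a $k$-dimensional grid when the metric is a sum of factor metrics and the preferences in each factor depend on one grid coordinate.
First, for every fixed $k\ge2$, we extend this result to preferences that depend on $k-1$ coordinates in each factor.
The main tool is a polynomial-time algorithm for equilibria with switching costs of any fixed positive rate on graphs of subexponential growth. It also yields an approximation scheme for pure Nash equilibria of all weighted discrete preference games on such graphs.
Second, we show that $k-1$ is the limit. When all $k$ coordinates are allowed, the problem is $\PLS$-complete for each fixed rational parameter $\alpha$ with $k/(k+1)<\alpha<2k/(2k+1)$, and it is easy for every other $\alpha$.
In the same range, it is $\PLS$-complete under the original condition on preferences if the sum of the factor metrics is replaced by their maximum.
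\end{abstract}

\section{Introduction}\label{SecIntro}
A \emph{discrete preference game with a parameter}, due to Chierichetti et al.\ \cite{CKO18}, models agents who weigh their own opinions against those of their neighbors.
Such a game $\game=(G,\M,(\beta_i)_{i\in V},\alpha)$ is given by an undirected graph $G=(V,E)$ of players, a finite metric space $\M=(L,d)$ of strategies, preferred strategies $\beta_i\in L$, and a number $0\le\alpha<1$.
Writing $N(i)$ for the neighborhood of $i$, player $i$ pays
\begin{equation}\label{EqCost}
 \alpha\, d(x_i,\beta_i)+(1-\alpha)\sum_{j\in N(i)}d(x_i,x_j)
\end{equation}
at a strategy profile $x\in L^V$.
A profile is a \emph{pure Nash equilibrium} if nobody can pay strictly less by changing only her own strategy.

A \emph{network coordination game} is a more general model. Each edge $\{i,j\}$ carries an arbitrary non-negative cost $C_{ij}(x_i,x_j)=C_{ji}(x_j,x_i)$, and each player pays the costs of her incident edges.
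Both kinds of games always have a pure Nash equilibrium, but finding one is $\PLS$-complete \cite{CD11,LBNPD19}.
The task is easy for discrete preference games on tree metrics \cite{LBNPD19}, and, by dynamic programming, on networks of bounded treewidth (cf.\ \cite{DP06}).

Ishizuka and Kamiyama \cite[Theorem 4.1]{IK22} found a tractable case of neither type. Their network is a $k$-dimensional grid, so a player is a vector $i=(i_1,\dots,i_k)$, and their strategy set is a product $L_1\times\dots\times L_k$. They assume two conditions:
(A) the distance is the sum of metrics on the factors;
(B) the $t$-th component of $\beta_i$ depends only on $i_t$.
They asked whether either condition can be removed. This leads to the following questions:
\begin{itemize}
 \item On how many grid coordinates may a component of the preferences depend before the problem becomes hard?
 \item Does condition (B) alone make the problem tractable?
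\end{itemize}
This paper answers both questions for every fixed $k\ge2$ and every rational $\alpha$.

\subsection{Our Results}
\paragraph{From one coordinate to all but one}
Theorem \ref{ThmMain} states that, for fixed $k\ge2$ and under condition (A), an exact pure Nash equilibrium is computable in polynomial time whenever each component of the preferences is constant along at least one direction of the grid.
The factor metrics are arbitrary, and there may be just one factor.
The exponent of the running time depends on $k$.

If each component depends on at most $2k/3$ coordinates, an equilibrium can even be written down directly, with no need to fix $k$ (Proposition \ref{PropExplicit}). This observation already covers the theorem of \cite{IK22} in dimension at least two, as well as the cases $k=2,3$ of Theorem \ref{ThmMain}. For $k\ge4$ we need a new algorithm.

\paragraph{Equilibria with switching costs}
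Suppose that a player who changes her strategy is charged $\eps$ times the distance that she moves.
For fixed $\eps>0$, Theorem \ref{ThmInertia} finds an equilibrium in this sense in polynomial time on every fixed class of graphs of subexponential growth.
An invariant direction supplies precisely such a charge, because a deviating player moves away from a neighbor who agreed with her.
We also obtain exact equilibria for a family of weighted games on cartesian products (Theorem \ref{ThmProduct}), and $(1+\eps)$-approximate equilibria for all weighted discrete preference games on graphs of subexponential growth (Corollary \ref{CorPTAS}).

\paragraph{Matching hardness}
Fix $k\ge2$ and a rational $\alpha$ with $k/(k+1)<\alpha<2k/(2k+1)$.
Theorem \ref{ThmHard} shows that the problem on $k$-dimensional grids is $\PLS$-complete under (A) alone. It is also $\PLS$-complete under (B) when the distance is the maximum of the factor metrics.
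Here the metric is part of the input.
For all other values of $\alpha$, the problem is easy without either condition.

\subsection{Related Works}
The closest work is \cite{IK22}. We reuse two ideas from it: solving the factors of the metric separately, which goes back to Lolakapuri et al.\ \cite{LBNPD19}, and copying a profile along the fibers of a cartesian product. In \cite{IK22} the copied profile is an exact equilibrium on a path. In our setting the smaller game lives on a $(k-1)$-dimensional grid, where exact equilibria are hard to find in general if $k\ge3$.

Bhalgat et al.\ \cite{BCK10} computed $(3+\eps)$-approximate equilibria of cut games on arbitrary graphs, and Caragiannis and Jiang \cite{CJ23} lowered the factor to a constant below three. These algorithms, like that of Caragiannis et al.\ \cite{CFGS11} for congestion games, proceed from large scales to small ones, and so does ours. In a metric space, however, a single player has moves of many scales.
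Jung et al.\ \cite{JKS09} used optimization over balls to approximate the total energy of a Markov random field on a graph of polynomial growth. A bound on the total energy does not control the incentive of each player.
Our switching-cost inequality has the form of Ekeland's variational principle \cite{Eke74}, and adding penalties centered at successive iterates follows Borwein and Preiss \cite{BP87}. Ball growing and the contraction of short distances are standard devices; see, e.g., \cite{Bar96}.

Our hardness proof starts from local \textsc{Max-Cut} of maximum degree five, which Els\"asser and Tscheuschner \cite{ET11} proved $\PLS$-complete.
Propagating information by rapidly decreasing weights is a technique of Krentel \cite{Kre90} and of Sch\"affer and Yannakakis \cite{SY91}.
Giving each player her own points and encoding costs in a nearly uniform metric is due to \cite{LBNPD19}. That reduction confines players to their points by attaching leaves, which a grid does not have.

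\section{Preliminaries}
\paragraph{Basic Notations}
Let $[n]=\{1,\dots,n\}$, and let $\ind{\cdot}$ be the indicator of a statement.
The profile $(s,x_{-i})$ is obtained from $x$ by replacing $x_i$ with $s$.
All input numbers are rationals written in binary. Cost functions and metrics are given by tables, and a product metric may be given by the tables of its factors.
The \emph{$1$-product} of metric spaces $(L_1,d_1),\dots,(L_h,d_h)$ is $L_1\times\dots\times L_h$ with the distance $\sum_t d_t(x^t,y^t)$. Their \emph{$\infty$-product} has the distance $\max_t d_t(x^t,y^t)$.
We put $\lambda=\alpha/(1-\alpha)$ and divide (\ref{EqCost}) by $1-\alpha$, so that from now on
\[
 c_i(x)=\lambda\, d(x_i,\beta_i)+\sum_{j\in N(i)}d(x_i,x_j).
\]
The range $k/(k+1)<\alpha<2k/(2k+1)$ becomes $k<\lambda<2k$.

\paragraph{Graphs}
The cartesian product $H\carpro H'$ has vertex set $V(H)\times V(H')$. Two pairs are adjacent if they are equal in one entry and adjacent in the other.
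A \emph{$k$-dimensional grid} is a product of $k$ paths and has vertex set $[M_1]\times\dots\times[M_k]$. We require $M_t\ge2$ for all $t$, since a side of length one can be deleted. All degrees then lie between $k$ and $2k$.

Let $B(v,r)$ be the set of vertices within $r$ edges of $v$.
A class of graphs has \emph{subexponential growth} if there is an integer-valued function $\nu$ with $\nu(r)^{1/r}\to1$ such that $|B(v,r)|\le\nu(r)$ for all its graphs and all $v,r$.
For grids of a fixed dimension $k$, we can take $\nu(r)=(2r+1)^k$.

\paragraph{Potential Games}
A \emph{discrete preference game with penalties} \cite{LBNPD19} has edge weights $w_{ij}>0$ and penalties $p_i(s)\ge0$, and its costs are
\[
 c_i(x)=\sum_{s\in L}p_i(s)\,d(x_i,s)+\sum_{j\in N(i)}w_{ij}\,d(x_i,x_j).
\]
A game with a parameter is the case of unit weights and a single penalty $p_i(\beta_i)=\lambda$.
Every game in this paper has costs of the form $c_i(x)=f_i(x_i)+\sum_{j\in N(i)}C_{ij}(x_i,x_j)$ with $C_{ij}(s,s')=C_{ji}(s',s)$. A unilateral deviation changes the \emph{potential}
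\[
 \Phi(x)=\sum_{i\in V}f_i(x_i)+\sum_{\{i,j\}\in E}C_{ij}(x_i,x_j)
\]
by exactly the change in the deviator's cost. Hence the pure Nash equilibria are the local minima of $\Phi$, and finding one belongs to $\PLS$ \cite{JPY88}.

\section{Grid Graphs with an Invariant Direction}\label{SecGrid}
Consider a game $\game=(G,\M,(\beta_i)_{i\in V},\alpha)$ on a $k$-dimensional grid. When $L$ is a product, $\beta_i^t$ denotes the $t$-th component of $\beta_i$. We use the following conditions, where $q\in[k]$.
\begin{description}
 \item[(A)] $\M$ is the $1$-product of finite metric spaces $(L_1,d_1),\dots,(L_h,d_h)$, where $h\ge1$.
 \item[(B)] $L=L_1\times\dots\times L_k$, and $\beta^t_i$ depends only on $i_t$ for each $t\in[k]$.
 \item[(B$_q$)] For each factor $t\in[h]$ in (A), there is a set $J_t\subseteq[k]$ with $|J_t|\le q$ such that $\beta_i^t$ depends only on the coordinates of $i$ in $J_t$.
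\end{description}
The setting of \cite{IK22} is (A) with $h=k$ together with (B), which implies (B$_1$).
Every game satisfies (A) and (B$_k$) with $h=1$.

\begin{theorem}\label{ThmMain}
Fix $k\ge2$. Given a discrete preference game with any parameter $0\le\alpha<1$ on a $k$-dimensional grid that satisfies \textup{(A)} and \textup{(B$_{k-1}$)}, a pure Nash equilibrium can be computed in polynomial time.
\end{theorem}

Section \ref{SecExplicit} treats the cases with an explicit solution. Section \ref{SecInertia} develops the algorithm for switching costs, and Section \ref{SecProof} derives Theorem \ref{ThmMain} from it.

\subsection{Cases with an Explicit Equilibrium}\label{SecExplicit}
Under (A), the cost $c_i$ is the sum of the costs of $i$ in the \emph{factor games} $\game_t=(G,(L_t,d_t),(\beta_i^t)_{i\in V},\alpha)$. So, as in \cite{LBNPD19,IK22}, a tuple of equilibria of the factor games is an equilibrium of $\game$.
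Part (i) below extends an observation of \cite{LBNPD19} for $\alpha\le1/2$.

\begin{proposition}\label{PropExplicit}
Let $\game$ be a discrete preference game with a parameter on a $k$-dimensional grid.
\begin{enumerate}
 \item[(i)] If $\lambda\le k$, then every constant profile is a pure Nash equilibrium.
 \item[(ii)] If \textup{(A)} and \textup{(B$_q$)} hold and $\lambda\ge3q-k$, then $(\beta_i)_{i\in V}$ is a pure Nash equilibrium.
\end{enumerate}
In particular, (ii) applies to every game with $\lambda\ge2k$. Under \textup{(A)} and \textup{(B$_q$)} with $q\le2k/3$, one of the two cases applies for every $\alpha$.
\end{proposition}
\begin{proof}
(i) A player $i$ who moves a distance $\theta$ from the common strategy changes her cost by at least $(|N(i)|-\lambda)\theta\ge0$.

(ii) Consider $\game_t$. In each direction outside $J_t$, player $i$ has a neighbor with the preference $\beta_i^t$, and at most $2q$ of her neighbors have another preference. By the triangle inequality, moving a distance $\theta$ from $\beta^t_i$ changes her cost by at least $(\lambda+(k-q)-2q)\theta\ge0$.
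\end{proof}

For $q=k-1$, this leaves the range $k<\lambda<2k-3$, where both kinds of profile can fail.

\begin{example}
Let $k\ge4$, $k<\lambda<2k-3$, $V=[4]^{k-1}\times[2]$, and $L=\{0,1\}$ with $d(0,1)=1$. Let $\beta_i$ be the parity of $i_1+\dots+i_{k-1}$.
A corner has degree $k<\lambda$, so it plays its preference in every equilibrium. Both preferences occur at corners, so no constant profile is an equilibrium.
At $(\beta_i)_{i\in V}$, the player $(2,\dots,2)$ pays $2k-2$, and she would pay only $\lambda+1$ after switching.
\end{example}

\subsection{Properties of Games with Switching Costs}\label{SecInertia}
\begin{definition}[Lipschitz Network Game]
A \emph{Lipschitz network game} on a graph $H=(V,E)$ gives each player $v$ a finite metric space $(L_v,d_v)$ of strategies and the cost
$c_v(x)=f_v(x_v)+\sum_{u\in N(v)}C_{vu}(x_v,x_u)$.
The functions $f_v$ are arbitrary. For every ordered pair of neighbors $v,u$, all $s,s'\in L_v$ and all $a\in L_u$, we require
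\[
 C_{vu}(s,a)=C_{uv}(a,s),\qquad |C_{vu}(s,a)-C_{vu}(s',a)|\le d_v(s,s').
\]
A profile $x$ is an \emph{$\eps$-inertial equilibrium} if
$c_v(x)\le c_v(s,x_{-v})+\eps\, d_v(x_v,s)$ for all $v\in V$ and $s\in L_v$.
\end{definition}

\begin{theorem}\label{ThmInertia}
Fix a class $\mathcal H$ of graphs of subexponential growth and a rational $0<\eps\le1$. An $\eps$-inertial equilibrium of a Lipschitz network game on a graph in $\mathcal H$ can be computed in polynomial time.
\end{theorem}

The distances may differ by exponential factors, so the potential alone does not bound the number of improving moves by a polynomial.
We work in phases of increasing accuracy. Each phase adds a penalty that keeps the players close to their current strategies, and this makes the phase short. The penalties are designed so that any given move is affected substantially by only a constant number of them.

Let $n=|V|$ and $m=\max_v|L_v|$. Let $\nu$ be the growth bound of $\mathcal H$. Then $\Delta=\nu(1)$ bounds all degrees. Put $\gamma=\eps/5$, choose an integer $R\ge1$ with
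\begin{equation}\label{EqR}
 \Bigl(1+\frac{\gamma}{4\Delta}\Bigr)^R>\nu(R),
\end{equation}
and set
\[
 b=\nu(R),\qquad K=\lceil14\Delta b/\gamma^2\rceil,\qquad Q=mK .
\]
The numbers $\Delta,\gamma,R,b,K$ are constants.

An \emph{energy} is a function $F(x)=\Phi(x)+\sum_v g_v(x_v)$ with arbitrary functions $g_v$.
A \emph{block} is a subset of a ball of radius $R$, so it has at most $b$ vertices.
We write $x[S\gets z]$ for the profile that agrees with $z$ on $S$ and with $x$ elsewhere.
A profile $x$ is \emph{$\eta$-stable for $F$} if $F(x[S\gets z])\ge F(x)-\eta$ for every block $S$ and every profile $z$.

\begin{lemma}\label{LemExchange}
Let $x$ be $\eta$-stable for an energy $F$. For every block $S$ and all profiles $y,z$,
\[
 F(y[S\gets z])\ge F(y[S\gets x])-\eta-2\sum_{u\in S}\ \sum_{w\in N(u)\setminus S}d_w(x_w,y_w).
\]
\end{lemma}
\begin{proof}
Subtract $F(x[S\gets z])-F(x)$, which is at least $-\eta$, from $F(y[S\gets z])-F(y[S\gets x])$.
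All vertex terms cancel, and so do the edges with both or neither of their endpoints in $S$.
An edge $\{u,w\}$ with $u\in S$ and $w\notin S$ contributes
\[
 \bigl(C_{uw}(z_u,y_w)-C_{uw}(z_u,x_w)\bigr)+\bigl(C_{uw}(x_u,x_w)-C_{uw}(x_u,y_w)\bigr),
\]
which is at least $-2d_w(x_w,y_w)$.
\end{proof}

We now define the penalties. For $\tau>0$, take the complete graph on $L_v$, and give $\{s,s'\}$ the length $0$ if $d_v(s,s')\le\tau$ and the length $d_v(s,s')$ otherwise. Let $d_v^\tau$ be the resulting shortest-path distance. It obeys the triangle inequality. Since a simple path has fewer than $m$ edges, we have $d_v-m\tau\le d_v^\tau\le d_v$.
The \emph{penalty with center $x$ and scale $\eta$} is
\[
 \pi_v(s)=\gamma\min\bigl\{d_v^{\eta/Q}(x_v,s),\,K\eta\bigr\}\qquad(v\in V,\ s\in L_v).
\]
It has the following properties, where (P2) uses $\gamma m\eta/Q=\gamma\eta/K\le\eta/b$.
\begin{description}
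 \item[(P1)] $\pi_v(x_v)=0$ and $0\le\pi_v(s)\le\gamma K\eta$.
 \item[(P2)] $\pi_v(s)\ge\gamma\min\{d_v(x_v,s),K\eta\}-\eta/b$.
 \item[(P3)] $|\pi_v(s)-\pi_v(s')|\le\gamma\, d_v(s,s')$, and $\pi_v(s)=\pi_v(s')$ if $d_v(s,s')\le\eta/Q$.
\end{description}

A phase takes an energy $F$, a scale $\eta>0$, and a profile $x$ that is $\eta$-stable for $F$. It forms the energy $F'(y)=F(y)+\sum_v\pi_v(y_v)$. Call a profile $y$ \emph{near} if $d_v(x_v,y_v)\le K\eta$ for all $v$. The phase starts from $y=x$ and repeats the following step as long as possible: change $y$ on one block so that it stays near and $F'(y)$ drops by more than $\eta/Q$.

\begin{lemma}\label{LemPhase}
A phase makes at most $n(1+2\Delta K)Q$ steps, and its output is $(\eta/Q)$-stable for $F'$.
\end{lemma}
\begin{proof}
First, we count the steps. Let $y$ be near, and turn $x$ into $y$ one player at a time. By Lemma \ref{LemExchange} with a singleton $S$, each change lowers $F$ by at most $\eta+2\Delta K\eta$. With (P1), this gives
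\[
 F'(y)\ge F(y)\ge F'(x)-n(1+2\Delta K)\eta,
\]
and the bound on the number of steps follows.

From now on, let $y$ be the output. By the stopping rule,
\begin{equation}\label{EqStop}
 F'(y[S\gets z])\ge F'(y)-\eta/Q\quad\text{if $S$ is a block and $y[S\gets z]$ is near.}
\end{equation}
Note that $y[S\gets x]$ is always near.

Second, we show that $\delta_u=d_u(x_u,y_u)$ is less than $6\eta/\gamma$ for every $u$.
Let $v$ maximize $\delta_v$, and put $a_r=\sum_{u\in B(v,r)}\delta_u$. Let $0\le r<R$ and $S=B(v,r)$.
By (\ref{EqStop}) with $z=x$, (P1) and (P2),
\[
 F(y[S\gets x])-F(y)\ge\sum_{u\in S}\pi_u(y_u)-\eta/Q\ge\gamma a_r-2\eta .
\]
Every edge leaving $S$ ends in $B(v,r+1)\setminus S$. Thus Lemma \ref{LemExchange} with $z=y$ gives
\[
 F(y[S\gets x])-F(y)\le\eta+2\Delta(a_{r+1}-a_r).
\]
Together, $2\Delta(a_{r+1}-a_r)\ge\gamma a_r-3\eta$.
Assume that $a_0=\delta_v\ge6\eta/\gamma$. Since $a_r\ge a_0$, the right-hand side is at least $\gamma a_r/2$, and hence $a_{r+1}\ge(1+\gamma/(4\Delta))a_r$.
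By (\ref{EqR}), we get $a_R>b\,\delta_v$. But $a_R$ is a sum of at most $b$ numbers, each at most $\delta_v$. This is a contradiction.

Finally, we remove the nearness restriction from (\ref{EqStop}).
Suppose that $S$ is a block and $y[S\gets z]$ is not near. Then $d_u(x_u,z_u)>K\eta$ for some $u\in S$, so $\pi_u(z_u)\ge\gamma K\eta-\eta$ by (P2).
At most $\Delta b$ edges leave $S$. By Lemma \ref{LemExchange}, (P1) and the bound just proved,
\[
 F'(y[S\gets z])-F'(y[S\gets x])\ge-\eta-\frac{12\Delta b}{\gamma}\,\eta+(\gamma K\eta-\eta)\ge0,
\]
because $\gamma K\ge14\Delta b/\gamma\ge12\Delta b/\gamma+2$.
Since $F'(y[S\gets x])\ge F'(y)-\eta/Q$ by (\ref{EqStop}), the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmInertia}]
We may assume $m\ge2$. Let $\mu$ be the smallest positive distance in the spaces $L_v$.
Let $\eta_0$ be one plus the sum, over all vertex and edge cost functions, of the maximum minus the minimum. Then an arbitrary profile $x^0$ is $\eta_0$-stable for $F_0=\Phi$.
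Put $\eta_j=\eta_0/Q^j$, and let $T\ge0$ be the least integer with $\eta_T\le\gamma\mu$.
For $j=0,\dots,T-1$, run a phase on $(F_j,\eta_j,x^j)$. Denote its penalties by $\pi_v^j$, its new energy by $F_{j+1}$, and its output by $x^{j+1}$.
By Lemma \ref{LemPhase} and induction, $x^j$ is $\eta_j$-stable for $F_j$.

The number $T$ is polynomial in the input length, and each phase has $O(nm)$ steps. A step is found by trying at most $m^b$ assignments on each of $n$ balls. Every penalty value is $\gamma K\eta_j$ or $\gamma$ times a sum of fewer than $m$ input distances, so all numbers have polynomial length. Hence the running time is polynomial.

It remains to check the output $x=x^T$. Fix $v\in V$ and $s\in L_v\setminus\{x_v\}$, and let $\theta=d_v(x_v,s)\ge\mu$. Stability for the block $\{v\}$ gives
\[
 c_v(x)-c_v(s,x_{-v})=\Phi(x)-\Phi(s,x_{-v})\le\eta_T+\sum_{j<T}\bigl|\pi_v^j(s)-\pi_v^j(x_v)\bigr| .
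\]
We split the sum into three parts.
\begin{itemize}
 \item If $\eta_j\ge Q\theta$, the $j$-th term is zero by (P3).
 \item At most two indices satisfy $\theta/Q\le\eta_j<Q\theta$, and each contributes at most $\gamma\theta$ by (P3).
 \item The scales $\eta_j<\theta/Q$ sum to at most $2\theta/Q$. By (P1), their terms contribute at most $2\gamma K\theta/Q\le2\gamma\theta$ in total.
\end{itemize}
As $\eta_T\le\gamma\theta$, the player gains at most $5\gamma\theta=\eps\theta$.
\end{proof}

Consider a discrete preference game with penalties on a graph without isolated vertices, and put $W_v=\max_{u\in N(v)}w_{vu}$. With $L_v=L$ and $d_v=W_v\,d$, it is a Lipschitz network game. On graphs in $\mathcal H$, Theorem \ref{ThmInertia} therefore finds a profile $x$ with
\begin{equation}\label{EqWeighted}
 c_v(x)\le c_v(s,x_{-v})+\eps W_v\,d(x_v,s)\qquad(v\in V,\ s\in L).
\end{equation}

\begin{corollary}\label{CorPTAS}
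Fix a class $\mathcal H$ of subexponential growth and a rational $0<\eps\le1$. Given a discrete preference game with penalties on a graph in $\mathcal H$, we can compute in polynomial time a profile $x$ with $c_v(x)\le(1+\eps)\,c_v(s,x_{-v})$ for all $v$ and $s$.
\end{corollary}
\begin{proof}
Give each isolated player a best strategy, and compute (\ref{EqWeighted}) for the others with $\eps/3$ in place of $\eps$. For a neighbor $u$ with $w_{vu}=W_v$, we have
\[
 W_v\,d(x_v,s)\le w_{vu}\,d(x_v,x_u)+w_{vu}\,d(s,x_u)\le c_v(x)+c_v(s,x_{-v}).
\]
Hence $(1-\eps/3)\,c_v(x)\le(1+\eps/3)\,c_v(s,x_{-v})$. The claim follows from $(3+\eps)/(3-\eps)\le1+\eps$.
\end{proof}

\subsection{Polynomial-time Solvability on Cartesian Products}\label{SecProof}
The next theorem turns inertial equilibria into exact ones.

\begin{theorem}\label{ThmProduct}
Fix a class $\mathcal H$ of subexponential growth and a rational $0<\eps\le1$. Suppose that we are given a graph $H\in\mathcal H$ without isolated vertices, an arbitrary graph $H'$, and a discrete preference game with penalties on $H\carpro H'$ such that:
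\begin{enumerate}
 \item[(i)] the penalties $p_v$ of $(v,a)$ and the weight $w_{vu}$ of $\{(v,a),(u,a)\}$ do not depend on $a$;
 \item[(ii)] for each $(v,a)$, the edges of the form $\{(v,a),(v,a')\}$ have total weight at least $\eps W_v$, where $W_v$ is the largest weight $w_{vu}$ at $v$ in $H$.
\end{enumerate}
Then a pure Nash equilibrium can be computed in polynomial time.
\end{theorem}
\begin{proof}
The data in (i) define a game on $H$ with costs $c_v$. Compute a profile $x$ of this game that satisfies (\ref{EqWeighted}), and let every player $(v,a)$ play $x_v$.
The edges in (ii) then cost nothing, so $(v,a)$ pays $c_v(x)$.
If she switches to $s$, she pays at least $c_v(s,x_{-v})+\eps W_v\,d(x_v,s)$, which is at least $c_v(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
By (A), it is enough to solve each factor game $\game_t$.
By (B$_{k-1}$), the preferences $\beta_i^t$ are constant along some direction, which we find by inspection.
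Write $G=H\carpro H'$, where $H'$ is the path in that direction and $H$ is a $(k-1)$-dimensional grid.
Then $\game_t$ satisfies condition (i) of Theorem \ref{ThmProduct}. All weights equal one and every vertex of $H'$ has a neighbor, so condition (ii) holds with $\eps=1$.
The $(k-1)$-dimensional grids have subexponential growth and no isolated vertices. Thus Theorem \ref{ThmProduct} applies.
\end{proof}

\section{Hardness of Discrete Preference Games on Grid Graphs}\label{SecHard}
This section shows that neither condition of \cite{IK22} can be dropped, unless every problem in $\PLS$ is solvable in polynomial time.

\begin{theorem}\label{ThmHard}
Fix $k\ge2$ and a rational $\alpha$ with $k/(k+1)<\alpha<2k/(2k+1)$. Finding a pure Nash equilibrium of a discrete preference game with parameter $\alpha$ on a $k$-dimensional grid is $\PLS$-complete under each of the following restrictions:
\begin{enumerate}
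 \item[(i)] $\M$ is an $\infty$-product of $k$ finite metric spaces, and \textup{(B)} holds;
 \item[(ii)] \textup{(A)} holds with $h=k$.
\end{enumerate}
\end{theorem}

The proof consists of two reductions. Section \ref{SecWire} places a \textsc{Max-Cut} instance on a square grid as a network coordination game, and Section \ref{SecMetric} encodes that game in a metric.

\subsection{Reduction from Max-Cut to Network Coordination Games on Grids}\label{SecWire}
Take a graph on $[n]$, $n\ge2$, with positive integer weights $w_e$, and let $f_e(a,b)=w_e\ind{a=b}$.
A vertex $v$ is \emph{unhappy} under $z\in\{0,1\}^n$ if flipping $z_v$ strictly decreases $\sum_{e=\{u,u'\}}f_e(z_u,z_{u'})$.
Finding an assignment without unhappy vertices is $\PLS$-complete for graphs of maximum degree five \cite[Theorem 2]{ET11}.

\begin{lemma}\label{LemWire}
Finding a pure Nash equilibrium of a network coordination game on the grid $[n]\times[n]$, with non-negative integer costs and the strategy set $\Omega=\{0,1\}^{41}$ for every player, is $\PLS$-hard.
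\end{lemma}
\begin{proof}
We start from an instance of maximum degree five as above, and we call the grid vertices \emph{cells}. The cell $(v,v)$ holds the bit $z_v$.
For an edge $e=\{u,v\}$ with $u<v$, draw the path that runs straight from $(u,u)$ to $(u,v)$ and then straight to $(v,v)$. Number its cells $0,\dots,\ell$. We omit the index $e$ from $\ell$ and from the bits of this path.
For $p\in[\ell]$, the $p$-th cell holds bits $a_p,r_p,t_p$, and the $(p-1)$-th cell holds a bit $b_{p-1}$.
A cell $(i,j)$ on the path satisfies $i=u$ or $j=v$. So each cell lies on at most ten paths and holds at most $41$ bits. We add unused bits to reach $41$.

The bits $a_p$ will copy $z_u$, and the bits $b_p$ will copy $z_v$. The bits $t_p$ encode the position of a token, at which the cost of $e$ is charged. The bits $r_p$ carry a request for the token from $v$.
For each edge at a vertex $v$, the cell $(v,v)$ holds an intended copy of the bit of the other endpoint, namely $a_\ell$ or $b_0$. Let $\rho_v\in\{0,1\}$ indicate whether $v$ is unhappy according to $z_v$ and these copies. It is a function of the bits in $(v,v)$. On the path of $e$, we use the conventions
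\[
 a_0=z_u,\qquad b_\ell=z_v,\qquad t_0=1,\qquad t_{\ell+1}=0,\qquad r_{\ell+1}=\rho_v .
\]

We list terms $T_1,\dots,T_J$ in six consecutive groups. In each group except the third, the edges come in any order, and the terms of one edge come in the order shown.
\begin{enumerate}
 \item $\ind{t_p>t_{p-1}}$ for $p=1,\dots,\ell$.
 \item $t_p\ind{a_p\ne a_{p-1}}$ for $p=1,\dots,\ell$, then $(1-t_p)\ind{b_{p-1}\ne b_p}$ for $p=\ell,\dots,1$.
 \item The single term $Y=\sum_e\sum_{p=0}^{\ell}t_p(1-t_{p+1})f_e(a_p,b_p)$.
 \item $\ind{a_p\ne a_{p-1}}$ for $p=1,\dots,\ell$, then $\ind{b_{p-1}\ne b_p}$ for $p=\ell,\dots,1$.
 \item $\ind{r_p\ne r_{p+1}}$ for $p=\ell,\dots,1$.
 \item $\ind{t_p\ne r_p}$ for $p=1,\dots,\ell$.
\end{enumerate}
Let $U=2+2n\sum_e w_e$ and $\Psi=\sum_jU^{J-j}T_j$. Since $\ell+1\le2n$, every $T_j$ is an integer in $[0,U-1]$. So flipping a bit decreases $\Psi$ whenever the first term that changes decreases.
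After expanding $Y$, the function $\Psi$ is a sum of non-negative integer functions, each depending on one cell or on two adjacent cells. Assign each of them to a grid edge containing its cells, and let the cost of a grid edge be the sum of the functions assigned to it. In polynomial time, we obtain a network coordination game with potential $\Psi$.

Consider a pure Nash equilibrium. In particular, no flip of a single bit decreases $\Psi$.

Groups 1, 2 and 5 vanish. Indeed, each of their terms is the first term in the list that involves a certain bit: $t_p$ in group 1, $a_p$ or $b_{p-1}$ in group 2, and $r_p$ in group 5. If the term were positive, flipping that bit would decrease $\Psi$.
Hence each path has a token position $\sigma\in\{0,\dots,\ell\}$ such that $t_p=1$ exactly for $p\le\sigma$. The path contributes $f_e(a_\sigma,b_\sigma)$ to $Y$, and $r_p=\rho_v$ for all $p$.

Group 4 vanishes too. If $a_p\ne a_{p-1}$, then $p>\sigma$ by group 2. Every occurrence of $a_p$ in groups 2 and 3 then has coefficient zero, so flipping $a_p$ decreases $\Psi$. If $b_{p-1}\ne b_p$, then $p\le\sigma$, and the same argument applies to $b_{p-1}$.
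Thus $a_p=z_u$ and $b_p=z_v$ for all $p$, and $\rho_v=1$ exactly when $v$ is unhappy under $z$.

Now, moving a token by one cell flips one bit $t_p$ and changes no term of groups 1--5. By group 6, it follows that $\sigma=\ell$ if the larger endpoint of the edge is unhappy, and $\sigma=0$ otherwise.

Assume that some vertex is unhappy, and let $v$ be the largest one.
On an edge whose larger endpoint is $v$, we have $\sigma=\ell$. On an edge whose smaller endpoint is $v$, the larger endpoint is not unhappy, so $\sigma=0$.
Therefore the tokens of all edges at $v$ lie in the cell $(v,v)$.
Every occurrence of $z_v$ in group 2 has coefficient zero, and flipping $z_v$ changes $Y$ exactly as it changes the weight of the uncut edges. So this flip decreases $\Psi$, a contradiction. Hence $z$ solves the given instance.
\end{proof}

\subsection{Reduction from Network Coordination Games to Preference Games}\label{SecMetric}
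We now prove Theorem \ref{ThmHard}. Recall that $k<\lambda<2k$.
Take a game from Lemma \ref{LemWire} with costs $C_{ij}$, and let $\Gamma$ be one plus its largest edge cost.
Let $G$ be the grid on $V=[n+2]^2\times[3]^{k-2}$. Call $i\in V$ \emph{inner} if $1<i_t<M_t$ for all $t$. The set $I$ of inner players induces an $n\times n$ grid, which we identify with the network of the given game.

Let $P=I\times\Omega$, and set
\[
 \kappa=\frac{\lambda}{2k},\qquad
 \Lambda=\Bigl\lceil\frac{2k\Gamma}{1-\kappa}\Bigr\rceil,\qquad
 Z=2|P|\Lambda,\qquad
 D=\Bigl\lfloor\frac{5kZ}{\lambda-k}\Bigr\rfloor+1 .
\]
Then $1/2<\kappa<1$ and $D>5Z$.
For $t\in[k]$, let $L_t=P\cup\{o_1,\dots,o_{M_t}\}$, where the $o_j$ are new points. The \emph{level} of a point of $L_t$ is given by $\lev_t(o_j)=j$ and $\lev_t(i,s)=i_t$.
Choose a bijection $g\colon P\to\{\Lambda,2\Lambda,\dots,|P|\Lambda\}$. Put $\varphi(a)=\kappa g(a)+\Gamma$ for $a\in P$, and $g(o_j)=\varphi(o_j)=0$.
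Let $C(a,a')=C_{ij}(s,s')$ if $a=(i,s)$ and $a'=(j,s')$ for adjacent $i,j$, and let $C(a,a')=0$ in all other cases. Define
\[
 d_t(a,a')=\begin{cases}
  |g(a)-g(a')| & \text{if }\lev_t(a)=\lev_t(a'),\\
  D-\varphi(a)-\varphi(a')+C(a,a') & \text{otherwise.}
 \end{cases}
\]
Since $0\le\varphi\le g\le Z/2$ and $0\le C<\Gamma\le Z$, we have
\begin{equation}\label{EqCoarse}
 \bigl|d_t(a,a')-D\,\ind{\lev_t(a)\ne\lev_t(a')}\bigr|\le Z .
\end{equation}

\begin{lemma}
Each $d_t$ is a metric.
\end{lemma}
\begin{proof}
Symmetry is clear. Distinct points of one level are at distance at least $\Lambda$, and points of different levels are at distance at least $D-Z>0$.
The triangle inequality is immediate for three points of one level. For three different levels it follows from $D+Z\le2(D-Z)$.
Finally, let $a\ne a'$ share a level, and let $a''$ have another level. Then $d_t(a,a')\le Z\le d_t(a,a'')$. Moreover,
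\[
 |d_t(a,a'')-d_t(a',a'')|\le\kappa|g(a)-g(a')|+2\Gamma\le|g(a)-g(a')|=d_t(a,a'),
\]
because $(1-\kappa)\Lambda\ge2\Gamma$.
\end{proof}

Let $\M=(L,d)$ be the $\infty$-product of these $k$ spaces, and let $\beta_i=(o_{i_1},\dots,o_{i_k})$. The game $\game=(G,\M,(\beta_i)_{i\in V},\alpha)$ satisfies (B). Since $|L|=O(n^{2k})$, it can be constructed in polynomial time, including the full table of $d$.
For $a=(a^1,\dots,a^k)\in L$, put $\lev(a)=(\lev_1(a^1),\dots,\lev_k(a^k))\in V$. Then $\lev(\beta_i)=i$, and (\ref{EqCoarse}) also holds for $d$ and $\lev$.

\begin{lemma}\label{LemLevel}
Every pure Nash equilibrium $x$ of $\game$ satisfies $\lev(x_i)=i$ for all $i\in V$.
\end{lemma}
\begin{proof}
Otherwise, for some $j\in V$, the set $X=\{i\in V:\lev(x_i)=j\}$ contains a player other than $j$.
Then the lexicographically first or the lexicographically last member of $X$ differs from $j$. Call this player $i$.
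In each direction, at most one neighbor of $i$ lies in $X$. Hence
\[
 c_i(x)\ge(\lambda+|N(i)|-k)(D-Z),\qquad c_i(\beta_i,x_{-i})\le|N(i)|\,(D+Z).
\]
By moving to $\beta_i$, she gains at least
\[
 (\lambda-k)D-(\lambda+2|N(i)|-k)Z\ge(\lambda-k)D-5kZ>0,
\]
which is a contradiction.
\end{proof}

For $i\in I$ and $s\in\Omega$, let $\langle i,s\rangle\in L$ be the point whose $k$ components all equal $(i,s)$.

\begin{lemma}\label{LemDecode}
In every pure Nash equilibrium $x$ of $\game$, each $i\in I$ plays $\langle i,s_i\rangle$ for some $s_i\in\Omega$, and $(s_i)_{i\in I}$ is a pure Nash equilibrium of the given network coordination game.
\end{lemma}
\begin{proof}
Fix $i\in I$. Her neighbors are the $2k$ players $i\pm e_t$, where $e_t$ is the $t$-th unit vector.
Let $a\in L$ satisfy $\lev(a)=i$, and put $g^*=\max_tg(a^t)=d(a,\beta_i)$.
For $j=i\pm e_t$, Lemma \ref{LemLevel} shows that the levels of $a$ and $x_j$ differ only in the $t$-th factor. So $d(a,x_j)=d_t(a^t,x_j^t)$ by (\ref{EqCoarse}).
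Using $\lambda=2k\kappa$, we see that $c_i(a,x_{-i})$ equals a number independent of $a$ plus
\[
 \psi(a)=2\kappa\sum_{t\in[k]}\bigl(g^*-g(a^t)\bigr)-2\Gamma\,|\{t:a^t\in P\}|+\sum_{t\in[k]}\ \sum_{j=i\pm e_t}C(a^t,x_j^t).
\]
We distinguish three cases.
\begin{itemize}
 \item If the values $g(a^t)$ are not all equal, then $\psi(a)\ge2\kappa\Lambda-2k\Gamma>0$.
 \item If they are all zero, then $a=\beta_i$ and $\psi(a)=0$.
 \item If they are equal and positive, then all $a^t$ are the same element of $P$. Since $\lev(a)=i$, we have $a=\langle i,s\rangle$ for some $s$. Every point of this form satisfies $\psi(a)\le-2k\Gamma+2k(\Gamma-1)<0$.
\end{itemize}
The strategy $x_i$ has level $i$ and minimizes $\psi$, so $x_i=\langle i,s_i\rangle$ for some $s_i$. This holds for every inner player.

If a neighbor $j=i\pm e_t$ is not inner, then $j_t\in\{1,M_t\}$. The only point of $L_t$ with this level is $o_{j_t}$, so $C(a^t,x_j^t)=0$. Therefore
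\[
 \psi(\langle i,s\rangle)=-2k\Gamma+\sum_{j\in N(i)\cap I}C_{ij}(s,s_j),
\]
and $s_i$ is a best response in the given game.
\end{proof}

Lemmas \ref{LemWire} and \ref{LemDecode} prove part (i) of Theorem \ref{ThmHard}. For part (ii), view the same space $\M$ as the $1$-product of itself and $k-1$ one-point spaces. This completes the proof of Theorem \ref{ThmHard}.

Together with Theorem \ref{ThmMain} and Proposition \ref{PropExplicit}, we obtain a full classification.

\begin{corollary}
Fix $k\ge2$, $q\in[k]$ and a rational $0\le\alpha<1$. For discrete preference games with parameter $\alpha$ on $k$-dimensional grids that satisfy \textup{(A)} and \textup{(B$_q$)}, finding a pure Nash equilibrium is $\PLS$-complete if $q=k$ and $k/(k+1)<\alpha<2k/(2k+1)$. In all other cases, it is solvable in polynomial time.
\end{corollary}

\section{Conclusion}
We have determined how far the grid theorem of Ishizuka and Kamiyama extends in terms of the number of coordinates on which preferences depend. In every fixed dimension $k\ge2$, one invariant direction for each factor of a $1$-product metric is enough. For $k/(k+1)<\alpha<2k/(2k+1)$, the problem becomes $\PLS$-complete if we give up this direction or replace the $1$-product by the $\infty$-product. Even then, $(1+\eps)$-approximate equilibria are computable in polynomial time for every fixed $\eps>0$.

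Our algorithm enumerates all assignments on a ball, so its exponent grows with $k$. When $k$ is part of the input, Proposition \ref{PropExplicit} handles $q\le2k/3$, and we do not know the complexity for $2k/3<q<k$. Also, our reduction uses metrics built for the purpose. It would be interesting to decide whether the problem on grids remains hard for simple non-tree metrics, such as those of weighted cycles.

\end{document}
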